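# A Simpler Proof of the Generalization Bound for Divide-and-Conquer Ridge Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Divide-and-conquer (DC) ridge regression splits $n$ samples at random among $m$ machines, solves a ridge problem on each, and averages the solutions. The main theorem of Wang (2019) states that the prediction error of the average is at most $1+\epsilon$ times the in-sample risk of full-data ridge regression, with a sample complexity linear in the number of features $d$.

We give a short, self-contained proof. The local Hessians average exactly to the global Hessian, and this identity reduces both the bias bound and the variance bound to a few lines of deterministic matrix algebra. One concentration lemma, which we also prove, supplies all the probability. The argument lowers the dependence on the number of machines from $m^2$ to $m$ and removes a term of order $md$ from the sample complexity.

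## Introduction

Consider a feature matrix $X=[x_1,\dots,x_n]^T\in\mathbb R^{n\times d}$ and responses $y=Xw_0+\xi$, where $w_0$ is unknown and $\xi$ is noise. For $\gamma\ge0$, ridge regression estimates $w_0$ by regularized empirical risk minimization (ERM):

$$w_{\rm erm}=\operatorname*{argmin}_{w}\ \tfrac1n\|Xw-y\|_2^2+\gamma\|w\|_2^2. \tag{1}$$

When the samples are stored on $m$ machines, an iterative solver for (1) communicates at every step. The divide-and-conquer (DC) method (Zhang, Duchi, and Wainwright 2013; 2015) communicates once: each machine sends its own ridge solution, and the output $w_{\rm dc}$ is their average.

### Main Results

The question is how much accuracy this average loses. For $\star\in\{{\rm erm},{\rm dc}\}$, define the prediction error and the in-sample risk by

$$P_\star(X)=\mathbb E_{x',\xi}\big[(w_\star^Tx'-w_0^Tx')^2\big],\qquad R_\star(X)=\tfrac1n\,\mathbb E_\xi\|X(w_\star-w_0)\|_2^2, \tag{2}$$

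where $x'$ is a fresh feature vector. The training features and their partition are held fixed in both expectations. We prove the main theorem of Wang (2019): with enough samples, $P_{\rm dc}(X)\le(1+\epsilon)R_{\rm erm}(X)$ with high probability.

### Our Contributions

First, the proof has fewer parts. A single hypothesis, that each local Hessian approximates the global one, controls both bias and variance. The subspace embedding lemma of the original proof is not needed, and neither are its sampling matrices and singular value decompositions.

Second, the conclusion is stronger. Up to logarithms and coherence factors, we need $n\gtrsim(m\,d_{\rm eff}^\gamma+d)/\epsilon^2$ samples instead of $n\gtrsim(m^2d_{\rm eff}^\gamma+d)/\epsilon^2+md$, where $d_{\rm eff}^\gamma\le d$ is the effective dimension.

Third, the original bias analysis squares a semidefinite inequality, which is not valid in general. We obtain the same bound without that step.

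### Paper Organization

The next section fixes the notation and the model. The section after it states the result and compares it with earlier work. Two further sections give the proof, first for the in-sample risk and then for the prediction error.

## Notation and Model Assumptions

Table 1 collects the main symbols.

Table 1: Main symbols.

| Notation | Definition |
|---|---|
| $n$, $d$ | numbers of samples and features |
| $m$, $s=n/m$ | number of machines and local sample size |
| $d_{\rm eff}^\gamma$ | $\gamma$-effective dimension of $X$ |
| $\mu^\gamma$ | $\gamma$-row coherence of $X$ |
| $\tau$ | coherence of the feature distribution |

### Notation

Let $H=X^TX+n\gamma I$. The ridge leverage scores, effective dimension, and row coherence are

$$\ell_j^\gamma=x_j^TH^\dagger x_j,\qquad d_{\rm eff}^\gamma=\sum_{j=1}^n\ell_j^\gamma,\qquad \mu^\gamma=\frac{n}{d_{\rm eff}^\gamma}\max_j\ell_j^\gamma .$$

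For matrices, $\|\cdot\|_2$ is the spectral norm and $\preceq$ is the semidefinite order. We use the following standard facts about symmetric matrices.

- If $f\le g$ on the spectrum of $B$, then $f(B)\preceq g(B)$.
- If $B\preceq C$, then $\operatorname{tr}e^B\le\operatorname{tr}e^C$, and $\operatorname{tr}(QB)\le\operatorname{tr}(QC)$ for every $Q\succeq0$.

### Model Assumptions

The model is that of Wang (2019). The training and test feature vectors are independent and share an invertible second moment $M=\mathbb E[xx^T]$. The coherence of their distribution is

$$\tau=\tfrac1d\,\sup_x\ x^TM^{-1}x,$$

with the supremum taken over the support. The noise variables $\xi_1,\dots,\xi_n$ have mean $0$ and variance $\sigma^2$, and they are independent of one another and of the features. The partition into $m$ blocks of size $s$ is uniformly random and independent of the data.

## Main Results and Comparisons

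### Divide-and-Conquer Method for Ridge Regression

A subscript $[i]$ selects the rows held by machine $i$. The method computes

$$\widetilde w_i=\operatorname*{argmin}_w\ \tfrac mn\|X_{[i]}w-y_{[i]}\|_2^2+\gamma\|w\|_2^2,\qquad w_{\rm dc}=\frac1m\sum_{i=1}^m\widetilde w_i. \tag{3}$$

If a minimizer in (1) or (3) is not unique, we take the one of least norm.

### Summary of Main Results

For $\epsilon\in(0,1)$, the theorem of Wang (2019, Eqns. 7 and 8) asserts that

$$P_{\rm dc}(X)\le(1+\epsilon)R_{\rm erm}(X) \tag{4}$$

with high probability, at the sample complexity

$$n=\tilde\Theta\Big(\frac{\mu^\gamma d_{\rm eff}^\gamma m^2}{\epsilon^2}+\mu^0dm+\frac{\tau d}{\epsilon^2}\Big),$$

where $\tilde\Theta$ suppresses logarithms. Under the same assumptions, we prove (4) as soon as $n$ exceeds a threshold of order

$$\tilde\Theta\Big(\frac{\mu^\gamma d_{\rm eff}^\gamma m}{\epsilon^2}+\frac{\tau d}{\epsilon^2}\Big).$$

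Theorem 8 gives the constants, logarithms, and failure probability. Theorems 6 and 7 also recover the two component results of that paper, its Theorems 6 and 9.

### Related Works

Zhang, Duchi, and Wainwright (2015) and Lin, Guo, and Zhou (2017) proved rates for DC kernel ridge regression up to constant factors. Wang, Gittens, and Mahoney (2018) gave relative-error bounds on the in-sample risk in terms of $d$. Dobriban and Sheng (2020) found the asymptotic risk in a random-effects model. Mourtada and Rosasco (2022) gave an elementary analysis of ridge regression on one machine, in expectation.

The closest work is Wang (2019), which contains the only argument for (4) at this sample complexity that we know of. It quotes a spectral approximation lemma, a subspace embedding lemma, and a bias-variance formula, and it treats the second moment by a separate Bernstein argument. Its variance bound applies the triangle inequality across machines. That step loses a factor $\sqrt m$, and its remainder is controlled by the subspace embedding. These are the sources of the $m^2$ and $\mu^0dm$ terms.

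Its bias bound (Theorem 4 there) passes from $(1-\epsilon)D\preceq\widetilde D\preceq(1+\epsilon)D$ to $\|\widetilde D^{-1}v\|_2\le(1-\epsilon)^{-1}\|D^{-1}v\|_2$. This implication can fail. The matrices

$$D=\begin{pmatrix}t^2&0\\0&1\end{pmatrix},\qquad\widetilde D=\begin{pmatrix}t^2&\epsilon t\\ \epsilon t&1\end{pmatrix}$$

satisfy the hypothesis for every $t>0$, yet $\|\widetilde D^{-1}e_1\|_2\ge\epsilon t\,\|D^{-1}e_1\|_2$. We avoid the problem by averaging over the machines before taking norms.

Several of our ingredients are known. Whitening by the regularized Hessian and comparing the two second moments follow Hsu, Kakade, and Zhang (2014), and the latter step is the same as in Wang (2019). The second-order expansion of an inverse is central to Lin, Guo, and Zhou (2017). The closeness of the averaged inverse Hessians to the global inverse underlies distributed Newton methods (Shamir, Srebro, and Zhang 2014; Wang et al. 2018). Inequality (9) below is a matrix Kantorovich inequality (Marshall and Olkin 1990). Our contribution is the pair of deterministic arguments in Theorems 4 and 5.

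## Analysis of the In-Sample Risk

In this section $X$ is fixed, and the goal is Theorem 6. We assume $X\ne0$, since otherwise both risks vanish. We may also assume that $H$ is invertible. Indeed, all the solutions lie in the row space of $X$, and the in-sample risks depend on $w_0$ only through its projection onto that space, so we can work there.

### Analysis via Random Matrix Theories

We quote two general facts about random matrices. Part (a) is Lemma 3.4 of Tropp (2012). Part (b) is the comparison theorem of Hoeffding (1963), in the matrix form given by Gross and Nesme (2010).

**Lemma 1.** *Let $Y_1,\dots,Y_k$ be bounded random symmetric matrices.*

*(a) If they are independent, then $\mathbb E\operatorname{tr}\exp(\sum_jY_j)\le\operatorname{tr}\exp(\sum_j\log\mathbb Ee^{Y_j})$.*

*(b) If they are sampled uniformly without replacement from a finite list, then $\mathbb E\operatorname{tr}\exp(\sum_jY_j)$ is at most its value under sampling with replacement.*

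The next lemma handles both the random partition and the random features. It is a Bernstein inequality with intrinsic dimension, and its proof follows Minsker (2017), with the hyperbolic cosine used as in Martinez-Taboada and Ramdas (2026).

**Lemma 2.** *Let $v_1,\dots,v_k\in\mathbb R^d$ be independent, or sampled uniformly without replacement from a finite list. Suppose that $\mathbb E[v_jv_j^T]=B\preceq I$ and $\|v_j\|_2^2\le L$ for all $j$, where $L>0$. If $\eta,\delta\in(0,1)$ and*

$$k\ge\frac{3L}{\eta^2}\log\Big(1+\frac{2\operatorname{tr}B}{\delta}\Big),$$

*then $\|\frac1k\sum_jv_jv_j^T-B\|_2\le\eta$ with probability at least $1-\delta$.*

*Proof.* Put $Y_j=\frac{2\eta}{3L}(v_jv_j^T-B)$, $Y=\sum_jY_j$, and $a=\frac{k\eta^2}{3L}$. The desired event is $\|Y\|_2\le2a$. Both $v_jv_j^T$ and $B$ lie between $0$ and $LI$, so $\|Y_j\|_2\le1$. Also $\mathbb EY_j=0$ and $\mathbb EY_j^2\preceq(\frac{2\eta}{3L})^2LB$. Using $\log t\le t-1$, and $e^t\le1+t+\frac34t^2$ on $[-1,1]$, we get

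$$\log\mathbb Ee^{\pm Y_j}\preceq\mathbb Ee^{\pm Y_j}-I\preceq\tfrac34\,\mathbb EY_j^2\preceq\tfrac akB.$$

Under either sampling scheme, Lemma 1 now gives

$$\mathbb E\operatorname{tr}e^{\pm Y}\le\operatorname{tr}e^{aB}\le d+(e^a-1)\operatorname{tr}B, \tag{5}$$

where the last step uses $e^{at}\le1+(e^a-1)t$ on $[0,1]$. Thus the nonnegative variable $\operatorname{tr}(\cosh Y-I)$ has mean at most $(e^a-1)\operatorname{tr}B$. When $\|Y\|_2>2a$, this variable exceeds $\cosh(2a)-1\ge\frac12(e^a-1)^2$. By Markov's inequality, that has probability at most $2\operatorname{tr}B/(e^a-1)\le\delta$. □

### Analysis via Bias-Variance Decomposition

In this subsection the partition is also fixed. Define

$$Z=XH^{-1/2},\qquad A=Z^TZ,\qquad A_i=mZ_{[i]}^TZ_{[i]},\qquad E_i=A_i-A.$$

Then $0\preceq A\preceq I$. Every sample belongs to exactly one machine, so

$$\sum_{i=1}^mE_i=0. \tag{6}$$

Our only hypothesis is that, for some $\eta\in(0,1)$,

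$$\|E_i\|_2\le\eta\quad\text{for all } i. \tag{7}$$

Write $W_i=(I+E_i)^{-1}$ and $\overline W=\frac1m\sum_iW_i$. The following decomposition is standard (see Wang, Gittens, and Mahoney 2018). We derive it from (2) in these coordinates.

**Lemma 3 (Bias-Variance Decomposition).** *Assume (7), and let $u=n\gamma H^{-1/2}w_0$. Then $R_\star(X)=\mathsf{bias}_\star^2+\mathsf{var}_\star$, where*

$$\mathsf{bias}_{\rm dc}=\frac{\|Z\overline Wu\|_2}{\sqrt n},\qquad \mathsf{var}_{\rm dc}=\frac{\sigma^2}{nm}\sum_{i=1}^m\operatorname{tr}(AW_iA_iW_i),$$

$$\mathsf{bias}_{\rm erm}=\frac{\|Zu\|_2}{\sqrt n},\qquad\mathsf{var}_{\rm erm}=\frac{\sigma^2}{n}\operatorname{tr}(A^2).$$

*Proof.* The local Hessian is $H_i=mX_{[i]}^TX_{[i]}+n\gamma I=H^{1/2}(I+E_i)H^{1/2}$. The normal equations of (3) read $H_i(\widetilde w_i-w_0)=mX_{[i]}^T\xi_{[i]}-n\gamma w_0$. Solving and averaging gives

$$X(w_{\rm dc}-w_0)=-Z\overline Wu+\sum_{i=1}^mZW_iZ_{[i]}^T\xi_{[i]}.$$

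The noise terms are independent and centered, and the $i$-th has expected squared norm $\frac{\sigma^2}m\operatorname{tr}(AW_iA_iW_i)$. This proves the DC formulas. The ERM formulas are the case $m=1$, in which $A_1=A$ and $W_1=I$. □

For the bias, we show that $\overline W-I$ is both small and dominated by a multiple of $A$.

**Theorem 4 (Analysis of Bias).** *Under (7), $\mathsf{bias}_{\rm dc}\le\frac1{1-\eta}\,\mathsf{bias}_{\rm erm}$.*

*Proof.* Let $J=\overline W-I$. For $|t|\le\eta$, we have $1-t\le\frac1{1+t}\le1-t+\frac{t^2}{1-\eta}$. Apply this to each $E_i$ and average. The linear terms vanish by (6), leaving

$$0\preceq J\preceq\frac1{1-\eta}\cdot\frac1m\sum_iE_i^2=\frac1{1-\eta}\Big(\frac1m\sum_iA_i^2-A^2\Big)\preceq\frac{1+\eta}{1-\eta}\,A. \tag{8}$$

The last step holds because $0\preceq A_i\preceq(1+\eta)I$, so that $A_i^2\preceq(1+\eta)A_i$. Averaging the inequality $\frac1{1+t}=\frac{1-t}{1-t^2}\le\frac{1-t}{1-\eta^2}$ in the same way gives

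$$J\preceq\frac{\eta^2}{1-\eta^2}\,I. \tag{9}$$

Since $\|Z\|_2\le1$, (8) and (9) imply

$$\|ZJu\|_2^2\le u^TJ^2u\le\|J\|_2\,u^TJu\le\frac{\eta^2}{(1-\eta)^2}\,u^TAu=\frac{\eta^2}{(1-\eta)^2}\|Zu\|_2^2.$$

Hence $\|Z\overline Wu\|_2\le\|Zu\|_2+\|ZJu\|_2\le\frac1{1-\eta}\|Zu\|_2$. □

For the variance, we bound the error term by one that is linear in $E_i$ and therefore sums to zero.

**Theorem 5 (Analysis of Variance).** *Under (7), $\mathsf{var}_{\rm dc}\le\frac1{(1-\eta)^2}\,\mathsf{var}_{\rm erm}$.*

*Proof.* For $t>-1$ we have $\frac t{(1+t)^2}\le t$, since the difference is $\frac{t^2(2+t)}{(1+t)^2}$. Therefore

$$W_iA_iW_i=W_iAW_i+W_iE_iW_i\preceq W_iAW_i+E_i.$$

Take the trace against $A\succeq0$ and sum over $i$. By (6),

$$\sum_i\operatorname{tr}(AW_iA_iW_i)\le\sum_i\operatorname{tr}(AW_iAW_i)\le\frac1{1-\eta}\sum_i\operatorname{tr}(A^2W_i)\le\frac{m}{(1-\eta)^2}\operatorname{tr}(A^2).$$

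The last two steps take the trace of $W_i\preceq\frac1{1-\eta}I$ against $AW_iA\succeq0$ and $A^2\succeq0$, respectively. □

### Main Theorem

It remains to check that a random partition satisfies (7).

**Theorem 6 (In-Sample Risk).** *Fix $X$, let $\eta,\delta\in(0,1)$, and suppose that*

$$s=\frac nm\ge\frac{3\mu^\gamma d_{\rm eff}^\gamma}{\eta^2}\log\Big(1+\frac{2m\,d_{\rm eff}^\gamma}{\delta}\Big).$$

*With probability at least $1-\delta$ over the partition,*

$$\mathsf{bias}_{\rm dc}\le\frac{\mathsf{bias}_{\rm erm}}{1-\eta},\qquad\mathsf{var}_{\rm dc}\le\frac{\mathsf{var}_{\rm erm}}{(1-\eta)^2},\qquad R_{\rm dc}(X)\le\frac{R_{\rm erm}(X)}{(1-\eta)^2}.$$

*Proof.* The $n$ vectors $\sqrt n\,H^{-1/2}x_j$ have squared norms $n\ell_j^\gamma\le\mu^\gamma d_{\rm eff}^\gamma$. Their average outer product is $A$, whose trace is $d_{\rm eff}^\gamma$. Machine $i$ corresponds to a uniform sample of $s$ of them without replacement, with average outer product $A_i$. By Lemma 2, $\|E_i\|_2>\eta$ has probability at most $\delta/m$. A union bound gives (7) with probability at least $1-\delta$. Now apply Lemma 3 and Theorems 4 and 5. □

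Taking $\eta=\epsilon/2$ gives the factors $1+\epsilon$ and $(1+\epsilon)^2$ in Theorem 6 of Wang (2019).

## Analysis of Generalization

We now let $X$ be random and pass from the in-sample risk to the prediction error.

### Convergence of the Second Moments

Let $\widehat M=\frac1nX^TX$.

**Theorem 7.** *Let $\eta,\delta\in(0,1)$ and $n\ge\frac{3\tau d}{\eta^2}\log(1+\frac{2d}\delta)$. With probability at least $1-\delta$ over $X$, we have $\widehat M\succeq(1-\eta)M$. On this event, for every partition and for $\star\in\{{\rm erm},{\rm dc}\}$,*

$$P_\star(X)\le\frac{R_\star(X)}{1-\eta}.$$

*Proof.* For the first claim, apply Lemma 2 to $v_j=M^{-1/2}x_j$, with $B=I$ and $L=\tau d$. For the second, put $h=w_\star-w_0$. By (2),

$$R_\star(X)=\mathbb E_\xi[h^T\widehat Mh]\ge(1-\eta)\,\mathbb E_\xi[h^TMh]=(1-\eta)P_\star(X).\qquad\square$$

Only the lower tail is used here. Applying Markov's inequality directly to $\operatorname{tr}e^{-Y}$ in (5) bounds its probability by $de^{-a}$. So $n\ge\frac{3\tau d}{\eta^2}\log\frac d\delta$ already suffices, which covers the explicit constant $10/3$ in Theorem 9 of Wang (2019).

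### Main Theorem

As in the original theorem, $\mu^\gamma$ and $d_{\rm eff}^\gamma$ are functions of the random matrix $X$. The sample size condition that involves them is therefore an event, and we state it as one.

**Theorem 8 (Generalization).** *Let $\epsilon,\delta\in(0,1)$ and $n\ge\frac{108\,\tau d}{\epsilon^2}\log(1+\frac{4d}\delta)$. Outside an event of probability at most $\delta$ over $X$ and the partition, the condition*

$$n\ge\frac{108\,\mu^\gamma d_{\rm eff}^\gamma\,m}{\epsilon^2}\log\Big(1+\frac{4m\,d_{\rm eff}^\gamma}{\delta}\Big) \tag{10}$$

*implies*

$$P_{\rm dc}(X)\le(1+\epsilon)\,R_{\rm erm}(X).$$

*In particular, if (10) holds almost surely, the bound holds with probability at least $1-\delta$.*

*Proof.* Set $\eta=\epsilon/6$. Apply Theorem 7 with failure probability $\delta/2$. Conditionally on each $X$ satisfying (10), apply Theorem 6 with failure probability $\delta/2$. Outside the two failure events, (10) implies

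$$P_{\rm dc}(X)\le\frac{R_{\rm dc}(X)}{1-\eta}\le\frac{R_{\rm erm}(X)}{(1-\eta)^3}\le\frac{R_{\rm erm}(X)}{1-\epsilon/2}\le(1+\epsilon)R_{\rm erm}(X).\qquad\square$$

## Conclusions and Future Work

The $1+\epsilon$ generalization bound for DC ridge regression follows from one concentration lemma and the identity $\sum_iE_i=0$. Using that identity before taking norms shortens the proof and reduces the sample complexity to $\tilde\Theta((\mu^\gamma d_{\rm eff}^\gamma m+\tau d)/\epsilon^2)$.

The ambient dimension $d$ now enters only through Theorem 7. An extension to kernel ridge regression would need a replacement for that step, and we leave this open.
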